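# How Many Features Must a Comparison Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd worker who compares a few examples names the most salient feature that fits, so some features can hide others. We ask how many of $M$ distinct binary features are guaranteed to be discoverable by left-right comparisons of at most $k$ examples. When the salience order is uniformly random, we show that the answer is
$$\min_{d=1,2,\dots} M^{1/d}k^{d-1},$$
up to a logarithmic factor in $k$ and a logarithmic factor overall. For $k$ superpolylogarithmic and subpolynomial in $M$, the answer is $2^{(2+o(1))\sqrt{\log M\log k}}$. The formula extends to crowds with several independent salience orders. When the order is worst-case, the answer falls to $\min\{M,\ k^2\log M,\ 2^k\log\log M\}$, up to factors inherited from the classical bounds for cover-free families and universal sets.

## 1 Introduction

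Comparisons are an effective way to collect nameable features from people. Zou, Chaudhuri and Kalai [1] show a worker three examples and ask for a feature that exactly two of them have. They prove that such 2/3 queries recover every feature when the features are hierarchical, or independent with enough data. They also consider left-right queries [2], which ask for a feature present in every example on the left and in no example on the right. For each query size, they give a data set in which *one* feature is never named, because a more salient answer is always available.

The loss can be far greater than one feature. Take $N/2$ men and $N/2$ women, and suppose that each man-woman pair shares a trait that nobody else has. Any three distinct faces that could elicit such a trait can also be answered by *male* or *female*. A worker who notices gender first will name two features and leave $N^2/4$ unmentioned.

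Other queries defeat this particular example. What do they guarantee in general? Suppose we know only that a data set has $M$ distinct features, and we may ask as many left-right queries as we like, each showing at most $k$ examples. **How many features are we sure to find?**

If the worker's salience order is the most helpful one, then $k=\log M$ reveals everything. For the least helpful order, Proposition 4.1 shows that the guarantee is essentially $\min\{M,\ k^2\log M,\ 2^k\log\log M\}$. Each extra example at first doubles the guarantee, but past $k\approx\log\log M$ the growth is only quadratic.

One might hope that this is an artifact of adversarial salience. Our main result, Proposition 5.1, treats a uniformly random order and finds a guarantee of essentially $\min_d M^{1/d}k^{d-1}$. This is a substantial improvement, yet finding $M^{\Omega(1)}$ features still requires comparisons of size $M^{\Omega(1)}$. The table gives some values, ignoring factors of $M^{o(1)}$.

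| query size $k$ | $M^{1/20}$ | $M^{1/12}$ | $M^{1/6}$ | $M^{1/4}$ | $M^{1/2}$ |
|---|---|---|---|---|---|
| worst-case salience | $M^{1/10}$ | $M^{1/6}$ | $M^{1/3}$ | $M^{1/2}$ | $M$ |
| random salience | $M^{2/5}$ | $M^{1/2}$ | $M^{2/3}$ | $M^{3/4}$ | $M$ |

The same proposition measures the value of a diverse crowd, a direction suggested in [1]. With $q$ independent random orders, the guarantee is essentially $q\min_d(M/q)^{1/d}k^{d-1}$. It reaches $M$, up to logarithmic factors, when $qk^2$ does.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat worst-case and random salience. Section 6 returns to 2/3 queries, whose guarantee is governed by sunflower-free families. The longer proofs are in the appendices.

## 2 Related work

Left-right queries were used by Patterson and Hays [2]. The model of a homogeneous crowd with a fixed salience order, and the example with one hidden feature, are from [1].

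A left-right query with a unique valid answer is a teaching set in the sense of Goldman and Kearns [3]. The closest quantitative result we know is that of Kushilevitz, Linial, Rabinovich and Saks [4]. They show that in any family of $M$ binary vectors the smallest teaching sets have average size $O(\sqrt M)$, and that projective planes make this tight. Hence queries of size $O(\sqrt M)$ reveal half the features under any salience order. Their method also gives a guarantee of $\Omega(\min\{M,k^2\})$, which we use in Appendix A. For $k\le\sqrt M$ that guarantee does not grow with $M$, and it does not distinguish random from worst-case salience.

A worker with a salience order is a preference-based learner in the sense of Gao, Ries, Simon and Zilles [5], who choose the order to make teaching easy. A recent preprint [6] proves lower bounds for fixed and random preference orders on particular classes, with the VC dimension as the parameter. We instead count the teachable features, and minimize over all classes of size $M$.

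What we call a masked feature is a *$k$-limit* in circuit complexity [7]. Tate and Grochow [8] study the complexity of computing the $k$-limits of a set of strings. In that language, Section 4 determines approximately how many $k$-limits a set of $t$ strings of arbitrary length can have.

Our constructions use cover-free families [9, 10, 11] and universal sets [12]. The main lower bound uses three familiar ideas: halving-type refinement of a version space [13], the counting behind the Johnson bound [14], and the pair counting of Kővári, Sós and Turán [15]. The new ingredient is a potential, the sum of the reciprocals of the discovery probabilities, that allows these steps to be iterated.

## 3 Preliminaries and Definitions

A data set consists of a finite set $X$ of examples and a set $\mathcal F$ of $M$ distinct features $f:X\to\{0,1\}$. There is no restriction on $|X|$. Throughout, $M\ge4$, $k\ge2$, $1\le q\le M$, and $\log$ has base 2. For $G\subseteq\mathcal F$, $f\in\mathcal F$ and $T\subseteq X$, write
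$$G[f,T]=\{g\in G: g(x)=f(x)\text{ for all }x\in T\}.$$

**Definition.** A **$k$-query** is a pair of disjoint sets $L,R\subseteq X$ with $|L|+|R|\le k$. A valid answer is a feature that is 1 on $L$ and 0 on $R$. If there is no such feature, the answer is NONE. A worker with a **salience order** on $\mathcal F$ gives the most salient valid answer. A feature is **elicitable** from that worker if some $k$-query returns it.

**Definition.** A set $G\subseteq\mathcal F$ **masks** $f$ if $G[f,T]\neq\emptyset$ whenever $|T|\le k$. It is a **mask** if it masks every $f\in\mathcal F$.

A feature fails to be elicitable exactly when the more salient features mask it. In that case it is not returned by any query whose valid answers are determined by the labels of at most $k$ examples. Our upper bounds therefore hold for all such query types, including 1/3 and 2/3 queries when $k\geq 3$.

> **Algorithm 1: Adaptive Left-Right** (after [1])
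>
> 1. Set $G=\emptyset$.
> 2. While some $k$-query has not been asked and has no valid answer in $G$, ask it. If it returns a feature, label that feature on $X$ and add it to $G$.
> 3. Output $G$.

Whichever valid answers it receives, Algorithm 1 outputs a mask. Conversely, a worker who ranks a mask first never names a feature outside it. So the size of the smallest mask is exactly the number of features that can be guaranteed on a given data set.

**Definition.** The **worst-case yield** $W(M,k)$ is the smallest size of a mask in any data set with $M$ features.

**Definition.** Give $q$ workers independent, uniformly random salience orders. The **random yield** $Y_q(M,k)$ is the minimum, over data sets with $M$ features, of the expected number of features elicitable from at least one worker.

The features elicitable from one worker form a mask, so $W\le Y_1$.

An indexed family of sets is **$r$-cover-free** if no member is contained in the union of at most $r$ others. Let $\mathrm{CF}(m,r)$ be the least number of points on which there is such a family with $m$ members. We use the following known bound [10, 11]. There is an absolute constant $0<c_0\le1$ such that, for $m,r\ge2$,
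$$\mathrm{CF}(m,r)\ge c_0\min\{m,\ r^2\log m/\log r\}.\tag{1}$$

## 4 Worst-case salience

**Proposition 4.1 (Worst-case yield).** *There are absolute constants $c,C>0$ such that*
$$c\min\Big\{M,\ \frac{k^2\log M}{\log k},\ 2^k\log\log M\Big\}\le W(M,k)\le C\min\big\{M,\ k^2\log M,\ k2^k\log\log M\big\}.$$

### 4.1 Two ways to hide features

We begin with a standard random construction, stated in the form needed in Section 5. Put
$$b=\lceil22(k+1)^2\ln M\rceil\le100k^2\ln M.$$

**Lemma 4.2.** *There are sets $C_1,\dots,C_M\subseteq[b]$, each of which has more than $k$ points outside the union of any $k$ or fewer of the others.*

*Proof.* Put each point in each set independently with probability $1/(k+1)$. Fix one set and $\min\{k,M-1\}$ others. The number of points in the first and in none of the others is binomial, with mean $\lambda\ge b/(e(k+1))>8(k+1)\ln M$. By the Chernoff bound, it is at most $\lambda/2$ with probability at most $e^{-\lambda/8}<M^{-(k+1)}$. Since $\lambda/2>k$, a union bound finishes the proof. ∎

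**Lemma 4.3.** *We have $W(M,k)\le\mathrm{CF}(M,k)\le b$ and $Y_1(M,k)=O(k2^k\log\log M)$.*

*Proof.* Take a $k$-cover-free family $C_1,\dots,C_M$ on $\mathrm{CF}(M,k)\le M$ points, and examples $x_1,\dots,x_M$. Each point $\beta$ defines a feature $g_\beta$, with $g_\beta(x_i)=1$ exactly when $\beta\in C_i$. These features mask the indicator of each $\{x_i\}$: given $T$, choose $\beta\in C_i$ outside every $C_l$ with $x_l\in T$ and $l\ne i$. Adding such indicators until there are $M$ distinct features proves the first claim.

For the second, let $n=\lceil\log M\rceil$ and let $\mathcal F$ be a random $M$-subset of $\{0,1\}^n$, in random order. Feature $i+1$ is masked by its predecessors unless they all miss some pattern on $\min\{k,n\}$ coordinates. There are at most $(2n)^k$ patterns, and each is missed with probability at most $(1-2^{-k})^i$. The expected number of elicitable features is therefore at most
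$$\sum_{i\ge0}\min\{1,(2n)^k(1-2^{-k})^i\}=O(k2^k\log n).$$
Some choice of $\mathcal F$ does at least as well as the average. ∎

This proves the upper bound in Proposition 4.1.

### 4.2 Arbitrary masks

The lower bound comes from showing that every mask breaks into pieces resembling these two constructions.

Let $G$ be a mask of size $t$. For each $f\in\mathcal F$, choose $T_f$ to minimize $2^{|T|}\,|G[f,T]|$ over sets with $|T|\le k-2$. Among the minimizers, take $|T_f|$ as large as possible. Put $G_f=G[f,T_f]$, and call $(j,w)=(|T_f|,|G_f|)$ the **type** of $f$. Comparison with $T=\emptyset$ gives $1\le w\le t/2^j$, so there are fewer than $2t$ types.

**Lemma 4.4 (Structure of masks).** *If $j<k-2$, then the sets $G_f$, for $f$ of type $(j,w)$, form a $(k-j)$-cover-free family. If $j=k-2$, then at most $\binom tw2^{2^w}$ features have type $(j,w)$.*

*Proof.* Let $j<k-2$, and let $f\ne f'$ have type $(j,w)$. We claim that they differ somewhere on $T_f$. If not, pick $x$ with $f(x)\ne f'(x)$. The sets $G[f,T_f\cup\{x\}]$ and $G[f',T_f\cup\{x\}]$ partition $G_f$, so one has size at most $w/2$. Then one of $f,f'$ attains a value at most $2^jw$ using $j+1$ examples. This contradicts the definition of its type.

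Now take distinct $f,f_1,\dots,f_r$ of this type, with $r\le k-j$. By the claim there are $x_i\in T_{f_i}$ with $f(x_i)\ne f_i(x_i)$. Some $g\in G$ agrees with $f$ on $T_f\cup\{x_1,\dots,x_r\}$. It belongs to $G_f$ and to no $G_{f_i}$.

Finally let $j=k-2$. For any $x,x'$, some $g\in G_f$ agrees with $f$ on both. Hence $f(x)$ is a function of the vector $(g(x))_{g\in G_f}$. So $f$ is determined by the set $G_f$ and a Boolean function of $w$ bits. ∎

Applying this lemma to the most common type gives the lower bound in Proposition 4.1. The calculation is in Appendix A.

The two bounds in Proposition 4.1 differ by a factor $\log k$ in the second term and $k$ in the third. These are the long-standing gaps for cover-free families and universal sets, and the next proposition shows that our problem inherits them. Let $U(n,k)$ be the least number of vectors in $\{0,1\}^n$ that exhibit every pattern on every set of at most $k$ coordinates.

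**Lemma 4.5.** *Suppose that any two examples separated by a feature of $\mathcal F$ are separated by one of $t$ given features. Then $\mathcal F$ shatters a set of at least $(\log M)/(t+1)$ examples.*

*Proof.* Up to duplicates there are at most $2^t$ examples. If the largest shattered set has size $v$, Sauer's lemma [16] gives $M\le\sum_{i\le v}\binom{2^t}{i}\le2^{(t+1)v}$. ∎

**Proposition 4.6.** *Let $t=W(M,k)$. Then*
$$U\Big(\Big\lfloor\frac{\log M}{t+1}\Big\rfloor,k\Big)\le t\le U(\lceil\log M\rceil,k).$$
*If $t<2^{k-2}$, then also $\mathrm{CF}(\lceil M/(2t)\rceil,\ k-\lfloor\log t\rfloor)\le t\le\mathrm{CF}(M,k)$.*

*Proof.* Since $k\ge2$, a mask satisfies the hypothesis of Lemma 4.5, and its restriction to a shattered set is universal. Conversely, a universal set in $\{0,1\}^{\lceil\log M\rceil}$ is a mask of any $M$ vectors containing it. If it has more than $M$ members, the upper bound is trivial.

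If $t<2^{k-2}$, every type has $j\le\lfloor\log t\rfloor<k-2$. Apply Lemma 4.4 to the most common type for the lower bound, and Lemma 4.3 for the upper bound. ∎

## 5 Random salience

The cover-free construction in Lemma 4.3 needs its few masking features to come first, which is unlikely in a random order. Random salience has a different answer. For $m\ge1$ and $x>1$, define
$$\Phi(m,x)=\min_{d=1,2,\dots}m^{1/d}x^{d-1}.$$

**Proposition 5.1 (Random yield).** *For $k\ge156\ln M$,*
$$\frac q4\,\Phi\Big(\frac Mq,\ \frac{k}{52\ln M}\Big)\ \le\ Y_q(M,k)\ \le\ 5q\ln M\cdot\Phi\Big(\frac Mq,\ 10k\sqrt{\ln M}\Big).$$
*The upper bound holds for every $k$.*

### 5.1 A hierarchy that hides features

We arrange the features in levels of increasing size. A small random sample of each level will mask the next level.

*Proof of the upper bound.* Take $b$ and $C_1,\dots,C_M$ from Lemma 4.2. Let $t=q\,\Phi(M/q,\sqrt b)$, and let $d$ attain the minimum. It suffices to show $Y_q\le5t\ln M$. If $d=1$ then $t=M$, so assume $d\ge2$. Comparing $d$ with $d-1$ gives
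$$M/q\ge b^{d(d-1)/2},\qquad\text{and hence}\qquad t/q\ge b^{d-1}.\tag{2}$$
Set $\nu_0=q$ and $\nu_j=\nu_{j-1}\cdot t/(qb^{d-j})$ for $1\le j\le d$. Then $\nu_d=M$ and $\nu_j/\nu_{j-1}\ge b^{j-1}$. In particular, $1\le\nu_j\le M$.

*The data set.* Take a complete $b$-ary tree with leaves at level 1 and root at level $d$. Index the children of each node by $[b]$. Give each node at level $j<d$ exactly $n_j=\lfloor\nu_j\rfloor$ slots. The numbers $b^{d-j}\nu_j$ are nondecreasing for $j\ge1$, and $b\nu_{d-1}\le M/b^{d-2}$. So we have used at most $(d-1)M/b^{d-2}\le M$ slots. Give the root enough slots to make the total $M$.

Slot $i$ of node $v$ holds a feature $f_{v,i}$ and an example $x_{v,i}$. Set $f_{v,i}(x_{u,l})=1$ exactly when

- $(u,l)=(v,i)$, or
- $u$ is a proper ancestor of $v$, and the child of $u$ leading to $v$ has its index in $C_l$.

These features are distinct. Given two slots $(v,i)\ne(v',i')$, we may assume that $v$ is not a proper ancestor of $v'$, and then $x_{v,i}$ separates their features.

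*Masking.* Let $v$ be an internal node, and choose any feature $g_\beta$ at each child $\beta$ of $v$. We claim that these mask $f_{v,i}$. For $\beta\in C_i$, the feature $g_\beta$ differs from $f_{v,i}$ only on its own example and on those $x_{v,l}$ with $l\ne i$ and $\beta\in C_l$. Thus $k$ examples rule out at most $k$ individual values of $\beta$ and the members of at most $k$ sets $C_l$ with $l\neq i$. By Lemma 4.2, some $\beta\in C_i$ survives.

*Counting.* Generate a worker's order by giving the features independent uniform times in $[0,1]$. By the claim, a feature at level $j\ge2$ is elicitable only if some child of its node holds no earlier feature. This has probability at most
$$\int_0^1\min\{1,\ be^{-pn_{j-1}}\}\,dp\le\frac{1+\ln b}{n_{j-1}}\le\frac{4\ln b}{\nu_{j-1}}.$$
With $q$ workers, the expected contribution of level $j\geq 2$ is at most
$$b^{d-j}\nu_j\cdot\frac{4q\ln b}{\nu_{j-1}}=4t\ln b.$$
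Level 1 holds at most $b^{d-1}\nu_1=t$ features. By (2), $(d-1)\ln b\le\ln M$, so the total is at most $t(1+4\ln M)\le5t\ln M$. ∎

### 5.2 A matching guarantee

Fix any data set. Let $y(f)>0$ be the probability that $f$ is elicitable from at least one of the $q$ workers. For $S\subseteq\mathcal F$, define its **weight** and **potential** by
$$y(S)=\sum_{f\in S}y(f),\qquad Z(S)=\sum_{f\in S}\frac1{y(f)}.$$
The expected number of elicitable features is $t=y(\mathcal F)$. By Cauchy–Schwarz,
$$|S|^2\le y(S)Z(S).\tag{3}$$
So if $t$ is small, then $\mathcal F$ has large potential. We will repeatedly pass to a set of much smaller weight while keeping a controlled share of the potential.

**Definition.** A **cell of order $j$** is a set $\mathcal F[f,T]$ with $f\in\mathcal F$ and $|T|\le j$.

Write $Q=qk/4$.

**Lemma 5.2.** *(a) Every cell of order $k$ has weight at least 1. (b) If $y(f)\le1/2$, then every cell of order $k/2$ containing $f$ has at least $Q/y(f)$ members.*

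*Proof.* Part (a) holds because the most salient member of the cell is always elicitable.

For (b), let $S$ be the cell and let $r=\lfloor k/2\rfloor+1$. Suppose that a worker ranks $f$ among the first $r$ members of $S$. Adding one example to exclude each earlier member gives a $k$-query that returns $f$. Since $y(f)<1$, it follows that $|S|>r$ and
$$1-y(f)\le(1-r/|S|)^q\le e^{-qr/|S|}.$$
Hence $qr/|S|\le-\ln(1-y(f))\le2y(f)$. ∎

**Lemma 5.3 (Shrinking a cell).** *Let $1/Q\le\varepsilon<1$ and $D=\lceil(2/\varepsilon)\ln(1/\varepsilon)\rceil$. Let $S$ be a cell of order $j\le k/2-D$ with $Z(S)>16\,y(S)$. Then there is a cell $S'$ of order $j+2D$ with*
$$y(S')\le8\varepsilon^2y(S)\qquad\text{and}\qquad Z(S)\le\Big(\frac{4y(S)}Q\Big)^2Z(S').$$

The proof is in Appendix B. Iterating the lemma gives the following bound.

**Lemma 5.4.** *If $\kappa\ge3$ and $52\kappa\ln\kappa\le k$, then*
$$Y_q(M,k)\ge\min\Big\{\frac q4\,\Phi\Big(\frac Mq,\kappa\Big),\ e^{k/(52\kappa)}\Big\}.$$

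*Proof.* Assume $t<e^{k/(52\kappa)}$, and set $\varepsilon=1/(3\kappa)$. Then
$$8\varepsilon^2\le\kappa^{-2},\qquad Q\ge4q\kappa\ge1/\varepsilon,\qquad D\le13\kappa\ln\kappa\le k/4.$$

Start from $S_0=\mathcal F$. Suppose that $S_i$ is a cell of order $2Di\le k$ with $y(S_i)\le t\kappa^{-2i}$. Lemma 5.2(a) gives $2i\ln\kappa\le\ln t$, so in fact $2Di\le13\kappa\ln t<k/4$. If $Z(S_i)>16\,y(S_i)$, then Lemma 5.3 applies. It gives a cell $S_{i+1}$ of order $2D(i+1)\le k$ with $y(S_{i+1})\le t\kappa^{-2(i+1)}$ and
$$Z(S_i)\le\Big(\frac{t}{q\kappa^{2i+1}}\Big)^2Z(S_{i+1}).$$

Since $i$ is bounded, the process stops at some $S_{d-1}$, where $Z(S_{d-1})\le16t\kappa^{-2(d-1)}$. Multiplying the inequalities and using (3), we get
$$M^2\le tZ(\mathcal F)\le\frac{16t^2}{\kappa^{2(d-1)}}\prod_{i=0}^{d-2}\Big(\frac{t}{q\kappa^{2i+1}}\Big)^2=\Big(\frac{4t^d}{q^{d-1}\kappa^{d(d-1)}}\Big)^2.$$
Therefore $t\ge4^{-1/d}q(M/q)^{1/d}\kappa^{d-1}\ge(q/4)\Phi(M/q,\kappa)$. ∎

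*Proof of the lower bound in Proposition 5.1.* If $k\ge M$, every feature is elicitable and the bound is immediate. Otherwise take $\kappa=k/(52\ln M)$, so that $3\le\kappa\le M$ and Lemma 5.4 applies. The second term in its minimum equals $M$, which exceeds the first. ∎

### 5.3 Consequences

**Proposition 5.5 (One random order).** *As $M\to\infty$, the following hold.*

*(a) If $k=M^{\alpha+o(1)}$ for a fixed $\alpha>0$, then $Y_1=M^{\gamma(\alpha)+o(1)}$, where $\gamma(\alpha)=\min_d\{1/d+(d-1)\alpha\}$.*

*(b) If $k=(\log M)^{\omega(1)}$ and $k=M^{o(1)}$, then $\log Y_1=(2+o(1))\sqrt{\log M\log k}$.*

*(c) If $(\log M)^{1/2+\delta}\le k\le M$ for a fixed $\delta>0$, then $\log Y_1=\Theta_\delta(\sqrt{\log M\log k})$.*

*(d) If $\log\log\log M\le k\le\sqrt{\log M}$, then $\log Y_1=\Theta(k)$.*

The calculations are in Appendix B. The exponent $\gamma$ is piecewise linear, with a corner at each $\alpha=1/(d(d+1))$. At each corner, the extremal hierarchy changes depth.

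For a diverse crowd, use $\min\{m,x^2\}\le\Phi(m,x)\le x\sqrt m$ in Proposition 5.1. For $k\ge156\ln M$ this gives
$$\frac14\min\Big\{M,\ \frac{qk^2}{(52\ln M)^2}\Big\}\le Y_q(M,k)\le50(\ln M)^{3/2}\sqrt{qk^2M}.$$
In this range, $M^{1-o(1)}$ features are guaranteed in expectation if and only if $qk^2\ge M^{1-o(1)}$.

## 6 Two-out-of-three queries

We return to the Adaptive Triple algorithm of [1]. It stops when every triple that has a distinguishing feature has one among the features already found. The example in the introduction shows that, with triples of distinct examples, it can stop after two features however large $M$ is. The picture changes if a triple may repeat an example, which [1] allows in order to simulate pair queries.

Three distinct sets form a *sunflower* if no point lies in exactly two of them. Let $\sigma(t)$ be the largest size of a sunflower-free family of subsets of $[t]$, and let $\mu=\lim\sigma(t)^{1/t}$. The limit exists by Fekete's lemma: restricting to sets of a single size loses a factor of at most $t+1$, and products of such uniform families are sunflower-free. It is known that $1.551\le\mu\le3/2^{2/3}$ [17, 18].

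**Proposition 6.1 (Adaptive Triple).** *Allow repeated examples in triples. The smallest number of features with which Adaptive Triple can stop, over all data sets with $M$ features and all valid answers, is*
$$(1+o(1))\frac{\log\log M}{\log\mu}.$$
*No algorithm using 2/3 queries has a better guarantee.*

*Proof.* Suppose that the algorithm stops with a set $G$ of $t$ features. Because of the queries $(x,x,y)$, Lemma 4.5 applies, and $\mathcal F$ shatters a set $V$ of at least $(\log M)/(t+1)$ examples. Every triple from $V$ whose entries are not all equal has a distinguishing feature, and so has one in $G$. The sets $\{g\in G:g(x)=1\}$ for $x\in V$ are therefore distinct and sunflower-free. Thus $(t+1)\sigma(t)\ge\log M$, which gives the lower bound.

Conversely, choose the least $t$ with $\sigma(t)/(t+1)\ge\log M$. Take as examples a sunflower-free family of at least $\log M$ subsets of $[t]$, all of one size. Each point of $[t]$ defines a feature by membership. Add arbitrary features to make $M$ in total, and rank the membership features first. Any three distinct examples are distinguished by a membership feature. So is $(x,x,y)$ for $x\ne y$, because $x\not\subseteq y$. Hence no other feature is ever named. ∎

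The constant $1/\log\mu$ lies between $1.08$ and $1.58$.

## 7 Discussion

The recovery guarantees of [1] depend heavily on the structure of the features. Without that structure, comparisons of subpolynomial size may reveal only $M^{o(1)}$ features to a homogeneous crowd, even when salience is unrelated to the data. Extra workers help roughly linearly, and guaranteeing a substantial share of the features takes $qk^2\approx M$.

Our results concern what can be elicited at all, with correct answers and labels. They do not bound the number of queries, and we have run no experiments. Some logarithmic gaps also remain. Those in the worst case are tied to classical problems by Proposition 4.6. For random salience, it would be interesting to remove the logarithms from Proposition 5.1. It would also be interesting to settle the window $k=(\log M)^{1/2+o(1)}$, where our bounds on $\log Y_1$ can differ by a factor of $\sqrt{\log\log M}$.

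## A Analysis of worst-case salience

*Proof of the lower bound in Proposition 4.1.* Let $G$ be a mask of size $t$. We first show, in the manner of [4], that
$$t\ge\min\{M/2,\ k^2/4\}.\tag{4}$$
If $f\notin G$ and $|T|\le k$, then $|G[f,T]|>k-|T|$. Otherwise, one further example for each member of $G[f,T]$ would exclude them all.

Put $r=\lceil k/2\rceil$. Suppose there are $r$ features outside $G$. Some set $T$ of at most $r-1$ examples gives them distinct restrictions. Their sets $G[f,T]$ are then disjoint, so $t\ge r(k-r+2)\ge k^2/4$. If instead $0<M-t<r$, then $t>k>M-t$. The case $t=M$ is trivial, so (4) holds.

Next suppose $t\ge c_0\sqrt M/2$. If $k\le M^{1/8}$, then $k^2\log M=O(t)$. If $k>M^{1/8}$, then $\log M/\log k<8$, and (4) gives the required bound.

We may therefore assume $t<c_0\sqrt M/2$. The most common type $(j,w)$ has $m\ge M/(2t)>\sqrt M/c_0$ features. In particular, $c_0m>t$ and $\log m\ge\frac12\log M$. Since $w\le t/2^j$ and $(et/w)^w$ increases with $w\le t$,
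$$\log\binom tw\le\frac{t(j+2)}{2^j}.\tag{5}$$
There are three cases.

1. *$j<k-2$ and $j\le k/2$.* Lemma 4.4 gives a $(k-j)$-cover-free family of $m$ sets on $t$ points. Since $t<c_0m$, (1) gives $t=\Omega(k^2\log M/\log k)$.

2. *$k/2<j<k-2$.* The sets $G_f$ of this type are distinct by Lemma 4.4. By (5), $\log m=O(t/k^2)$, so $t=\Omega(k^2\log M)$.

3. *$j=k-2$.* Lemma 4.4 and (5) give $\frac12\log M\le O(t/k^2)+2^w$. Either $t=\Omega(k^2\log M)$, or $w\ge\log\log M-2$. In the latter case, $w\ge1$ implies $w\ge\frac13\log\log M$, and so $t\ge2^{k-2}w=\Omega(2^k\log\log M)$. ∎

## B Analysis of random salience

*Proof of Lemma 5.3.* Write $s=y(S)$ and $Z=Z(S)$.

**A cell around each feature.** For $f\in S$, start with $S_f=S$. Call $S_f$ *stable* if, for every example $x$, the members that disagree with $f$ at $x$ have total weight at most $\varepsilon y(S_f)$. While $S_f$ is unstable and has weight greater than $\varepsilon^2s$, choose an $x$ that violates stability and delete the members that disagree with $f$ there.

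Each step multiplies the weight by less than $1-\varepsilon$, and $(1-\varepsilon)^D\le\varepsilon^2$. So the final $S_f$ is a cell of order $j+D\le k/2$. It contains $f$, and it is either stable or of weight at most $\varepsilon^2s$.

Suppose $f\ne f'$ and both of their cells are stable. Choose $x$ with $f(x)\ne f'(x)$. Every member of $S_f\cap S_{f'}$ disagrees at $x$ with $f$ or with $f'$, so
$$y(S_f\cap S_{f'})\le\varepsilon\big(y(S_f)+y(S_{f'})\big).\tag{6}$$

**Few cells are heavy.** Let $H=\{f\in S:y(S_f)>4\varepsilon s\}$. The cells of these features are stable. Suppose $H\ne\emptyset$, and put
$$B=\sum_{f\in H}y(S_f),\qquad h_g=|\{f\in H:g\in S_f\}|.$$
By Cauchy–Schwarz and (6),
$$B^2=\Big(\sum_{g\in S}y(g)h_g\Big)^2\le s\sum_{g\in S}y(g)h_g^2=s\sum_{f,f'\in H}y(S_f\cap S_{f'})\le sB(1+2\varepsilon|H|).$$
Since $B>4\varepsilon s|H|$, we obtain $|H|<1/(2\varepsilon)\le Q/2$. This bound also holds when $H$ is empty.

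**The other features carry half the potential.** Let $A=\{f\in S\setminus H:y(f)\le1/2\}$. A feature with $y(f)>1/2$ has $1/y(f)<4y(f)$, so such features contribute at most $4s<Z/4$ to $Z$. Each remaining feature of $H$ has $1/y(f)\le|S|/Q$ by Lemma 5.2(b). By (3), these contribute at most $|S|/2\le\sqrt{sZ}/2<Z/8$. Hence $Z(A)\ge Z/2$.

For distinct $f,f'\in A$, either one of the two cells has weight at most $\varepsilon^2s$, or (6) applies. In both cases,
$$y(S_f\cap S_{f'})\le8\varepsilon^2s.\tag{7}$$

**Some intersection has large potential.** Let $a_g=|\{f\in A:g\in S_f\}|$. By Lemma 5.2(b),
$$\sum_{g\in S}a_g=\sum_{f\in A}|S_f|\ge QZ(A)\ge QZ/2.$$
Cauchy–Schwarz gives $\sum_{g\in S} a_g^2/y(g)\ge Q^2Z^2/(4s)$. Now sum over ordered pairs of distinct members of $A$, and use $a(a-1)\ge(a^2-1)/2$:
$$\sum_{f\ne f'}Z(S_f\cap S_{f'})=\sum_{g\in S}\frac{a_g(a_g-1)}{y(g)}\ge\frac12\Big(\frac{Q^2Z^2}{4s}-Z\Big)\ge\frac{Q^2Z^2}{16s}.$$
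The last step uses $Q\ge1$ and $Z>16s$.

There are at most $|S|^2\le sZ$ pairs. So some $S'=S_f\cap S_{f'}$ has $Z(S')\ge Q^2Z/(16s^2)$. This set is nonempty, and it is defined by the examples defining $S$ together with at most $2D$ more. It is therefore a cell of order $j+2D$, and (7) bounds its weight. ∎

*Proof of Proposition 5.5.* Part (a) follows from Proposition 5.1 and the continuity of $\gamma$ on $(0,\infty)$.

For the other parts we use
$$2\sqrt{\log M\log x}-\log x\le\log\Phi(M,x)\le2\sqrt{\log M\log x}.\tag{8}$$
The left inequality is the arithmetic-geometric mean inequality. The right one follows by taking $d=\lceil\sqrt{\log M/\log x}\rceil$.

In (b), both values of $x$ in Proposition 5.1 satisfy $\log x=(1+o(1))\log k$. Moreover, $\log k$ and $\log\log M$ are both $o(\sqrt{\log M\log k})$, so (8) gives the claim.

In (c), the upper bound follows from Proposition 5.1 and (8), since $\log\log M=O(\log k)$. For the lower bound, apply Lemma 5.4 with $\kappa=k^\eta$, where $\eta=\delta/(1+2\delta)$. By (8), $\log\Phi(M,\kappa)\ge\sqrt{\eta\log M\log k}$. Also $k/\kappa\ge k^\eta\sqrt{\log M}$, so the second term in that lemma is at least as large for large $M$.

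In (d), the upper bound follows from Lemma 4.3. For the lower bound, Lemma 5.4 with $\kappa=3$ and (8) give $\log Y_1=\Omega(\min\{\sqrt{\log M},k\})=\Omega(k)$. ∎
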